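# SPHARMA approximations of fixed order: sharp uniform rates at small angular scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotropic stationary sphere-cross-time random fields with summable autocovariances are known to be limits of SPHARMA processes of growing order. We determine what a *fixed* order can achieve when the error is the uniform distance between spectral density kernels. Consider the fields with no power below multipole $L$ whose temporal spectra have $s$-Hölder norms, $0<s<1$, adding up to at most one. For even $p\ge2$ and any fixed $q$, the worst-case error of the best $\mathrm{SPHARMA}(p,q)$ approximation has exact order
$$L^{-\min\{s,\,(p-1)/(2p-1)\}},$$
provided the two exponents differ, and a pure autoregression attains this rate. An extra odd lag does not change the exponent, and for $p\le1$ the error does not tend to zero. If each spectrum is also bounded below by a fixed fraction of its norm and $s\ne1/2$, the exact order for $\mathrm{SPHARMA}(2m,2m-2)$ is $m^{-s}L^{-\min\{s,1/2\}}$, jointly in $m$ and $L$. The gain in $L$ comes from exchanging power between neighbouring multipoles, and it is impossible in the trace norm.

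*Keywords:* time-varying spherical random fields, spherical functional ARMA, high-frequency asymptotics, rational approximation, lower bounds

*MSC 2020:* primary 62M15; secondary 62M10, 60G60, 41A20, 41A25.

## 1 Introduction

Space-time data on the sphere are usually modelled through their covariance functions, whose isotropic stationary forms are characterized in [2]. The spherical functional autoregressions (SPHAR) of [6, 7] offer a dynamic alternative. Caponera [5] extended them to the SPHARMA class and proved that this class is dense. Under summability conditions, the spectral density of an isotropic stationary field can be approximated by that of a SPHAR or SPHMA process, uniformly over frequencies, in the $L^2$ or in the trace norm [5, Theorems 5.1 and 5.2]. The proof applies the scalar theory [4, Section 4.4] to one multipole at a time, and the order grows with the accuracy.

This paper asks how much of that growth is necessary. In the $L^2$ and trace norms the multipoles decouple, so they may as well be treated separately. Between these two norms lies the uniform norm of the kernel, which controls the covariance of any two point observations. In this norm the multipoles interact, because two Legendre polynomials of nearby large degrees and equal parity are uniformly close. A multipole with a complicated temporal spectrum can therefore hand parts of it to its neighbours, each of which carries a single autoregressive peak.

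We find the exact value of this exchange. For spectra of Hölder regularity $s$, an autoregression of even order $p$ approximates the multipole $\ell$ with an error of order $\ell^{-\min\{s,\gamma_p\}}$, where
$$\gamma_2=\tfrac13,\qquad \gamma_4=\tfrac37,\qquad \gamma_6=\tfrac5{11},\qquad\dots,\qquad \gamma_p=\tfrac{p-1}{2p-1}.$$
This can be done for all multipoles at once (Theorem 4.1), with a logarithmic loss if $s=\gamma_p$. No $\mathrm{SPHARMA}(p,q)$ process has a better worst-case exponent, whatever the fixed value of $q$ (Theorem 4.2). The exponents $\gamma_p$ are caused by spectra that vanish or nearly vanish. For spectra suitably bounded away from zero, order two already reaches the best exponent, $\min\{s,1/2\}$, and for $s\neq1/2$ we also obtain the sharp dependence on the order (Theorem 4.5).

Several earlier works are related to ours. Quantitative autoregressive approximations of functional time series, with growing order, appear in [8], and ARMA approximations of a fractional space-time model in [10]. The idea of giving different temporal frequencies to different spatial waves is familiar from spectral simulation, see [1]. Mixtures of AR(2) densities are used to model scalar spectra in [11]. Representing positive functions as positive sums of Poisson kernels by successive correction is the subject of [3, 12], and our Lemma 5.3 is a quantitative statement of that kind. For rates with signed coefficients, see [13]. Our partitions on Chebyshev nodes and our alternation argument are classical tools [9]. To our knowledge, neither the exchange of power between multipoles in SPHARMA approximation nor the resulting rates have appeared before.

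**Plan of the paper.** Section 2 introduces the distance and the conditions on the spectra. Section 3 recalls the SPHARMA class. Section 4 states the main results, and Section 5 contains the proofs.

**Notation.** $P_\ell$ is the Legendre polynomial of degree $\ell$, so that $|P_\ell|\le P_\ell(1)=1$ on $[-1,1]$. For $0<s<1$ and $u:[0,\pi]\to\mathbb R$, we write
$$\|u\|_s=\|u\|_\infty+\sup_{\lambda\ne\mu}\frac{|u(\lambda)-u(\mu)|}{|\lambda-\mu|^s}.$$
The letters $c,C$ denote positive constants that may change from line to line. They never depend on $L$ or on the field. We write $A\asymp B$ if $cB\le A\le CB$.

## 2 Spectral characteristics

Let $\{T(x,t),\ (x,t)\in\mathbb S^2\times\mathbb Z\}$ be a real, centred, isotropic stationary field with continuous covariance kernels. These have the expansion
$$r_t(x,y)=\mathbb E[T(x,t)T(y,0)]=\sum_{\ell\ge0}\frac{2\ell+1}{4\pi}C_\ell(t)P_\ell(\langle x,y\rangle),$$
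see [2] and [5, Section 2]. We assume that each sequence $C_\ell(\cdot)$ has a continuous spectral density $f_\ell$. This density is even, so we regard it as a function on $[0,\pi]$. We call
$$u_\ell=\frac{2\ell+1}{4\pi}f_\ell$$
the *spectrum of the multipole* $\ell$. The spectral density kernel is then
$$f_\lambda(x,y)=\sum_{\ell\ge0}u_\ell(\lambda)P_\ell(\langle x,y\rangle).$$
Any nonnegative continuous functions with $\sum_\ell\|u_\ell\|_\infty<\infty$ are the spectra of a Gaussian field of this kind.

**Definition 2.1.** The uniform distance between two fields is
$$d(T,\tilde T)=\sup_{\lambda\in[0,\pi]}\ \sup_{x,y\in\mathbb S^2}|f_\lambda(x,y)-\tilde f_\lambda(x,y)|.$$

Fourier inversion gives $|r_t(x,y)-\tilde r_t(x,y)|\le2\pi\,d(T,\tilde T)$ for all $t,x,y$. If $\mathscr F_\lambda$ is the operator with kernel $f_\lambda$, then
$$\|f_\lambda-\tilde f_\lambda\|_2\le4\pi\|f_\lambda-\tilde f_\lambda\|_\infty\le4\pi\sum_\ell|u_\ell(\lambda)-\tilde u_\ell(\lambda)|=\|\mathscr F_\lambda-\tilde{\mathscr F}_\lambda\|_{\rm TR}.$$
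Thus $d$ lies between the two distances used in [5].

**Condition 2.2 (Regularity).** For a given $s\in(0,1)$, we have $\sum_\ell\|u_\ell\|_s<\infty$.

**Condition 2.3 (Positivity).** For a given $\vartheta\in(0,1)$, we have $\min_\lambda u_\ell(\lambda)\ge\vartheta\|u_\ell\|_s$ for every $\ell$.

Condition 2.2 holds if the autocovariance operators satisfy $\sum_t(1+|t|)^s\|\mathscr R_t\|_{\rm TR}<\infty$. Condition 2.3 allows a multipole to be absent altogether.

**Definition 2.4.** For $L\ge1$, the class $\mathcal T_s(L)$ consists of the fields with $\sum_\ell\|u_\ell\|_s\le1$ and $u_\ell=0$ for $\ell<L$. The subclass $\mathcal T_{s,\vartheta}(L)$ consists of those which also satisfy Condition 2.3.

## 3 Spherical functional ARMA

Following [5, Section 4], a $\mathrm{SPHARMA}(p,q)$ process is an isotropic stationary solution of
$$\tilde T(\cdot,t)-\sum_{j=1}^p\Phi_j\tilde T(\cdot,t-j)=Z(\cdot,t)+\sum_{j=1}^q\Theta_jZ(\cdot,t-j).$$
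Here $Z$ is a spherical white noise with angular power spectrum $C_{\ell;Z}$. The operators $\Phi_j,\Theta_j$ have continuous isotropic kernels and eigenvalues $\phi_{\ell;j},\theta_{\ell;j}$, and some of them may vanish. The cases $q=0$ and $p=0$ are called $\mathrm{SPHAR}(p)$ and $\mathrm{SPHMA}(q)$.

Put $\phi_\ell(z)=1-\sum_j\phi_{\ell;j}z^j$ and $\theta_\ell(z)=1+\sum_j\theta_{\ell;j}z^j$. We consider causal processes, for which no $\phi_\ell$ vanishes on the closed unit disc. Their spectra are
$$\tilde u_\ell(\lambda)=\frac{(2\ell+1)C_{\ell;Z}}{8\pi^2}\left|\frac{\theta_\ell(e^{i\lambda})}{\phi_\ell(e^{i\lambda})}\right|^2.$$
The series $\sum_\ell\tilde u_\ell$ converges uniformly, since the eigenvalues tend to zero as $\ell\to\infty$.

Let $\mathcal R_{p,q}$ be the set of ratios $U/D$ of real polynomials with $\deg U\le q$, $\deg D\le p$, and $U\ge0$, $D>0$ on $[-1,1]$. The formula above shows that
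$$\tilde u_\ell(\lambda)=R_\ell(\cos\lambda),\qquad R_\ell\in\mathcal R_{p,q}.\tag{3.1}$$
Conversely, take a sequence in $\mathcal R_{p,q}$ with finitely many nonzero terms. Cancelling common factors and applying the Fejér–Riesz theorem gives a causal $\mathrm{SPHARMA}(p,q)$ process with these spectra. It is band-limited, like the approximants of [5], and its operators have polynomial kernels.

**Definition 3.1.** The error of best approximation is
$$E_{p,q}(T)=\inf\{d(T,\tilde T):\ \tilde T\text{ is a causal }\mathrm{SPHARMA}(p,q)\text{ process}\}.$$

**Example 3.2 (Atoms).** For even $p\ge2$, let $W(\xi)=(1+\xi^2)^{-p/2}$. An *atom of order $p$* is a function $\xi\mapsto W((\xi-y)/\delta)$, with $y\in\mathbb R$ and $\delta>0$. Evaluated at $\xi=\cos\lambda$, it is an AR($p$) spectral density. A nonnegative combination of $m$ atoms belongs to $\mathcal R_{pm,\,p(m-1)}$.

## 4 Main results

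### 4.1 Approximations of fixed order

Define
$$\gamma_0=\gamma_1=0,\qquad \gamma_p=\gamma_{p+1}=\frac{p-1}{2p-1}\quad\text{for even }p\ge2.$$

**Theorem 4.1.** *Let $p\ge2$ and $s\in(0,1)$, with $s\ne\gamma_p$. For every field $T$ satisfying Condition 2.2 there is a band-limited causal $\mathrm{SPHAR}(p)$ process $\tilde T$ such that*
$$d(T,\tilde T)\le C\sum_{\ell\ge0}(\ell+1)^{-\min\{s,\gamma_p\}}\|u_\ell\|_s,$$
*where $C$ depends only on $p$ and $s$. If $s=\gamma_p$, the same holds with the weights $(\ell+1)^{-s}\log^{3/2}(\ell+2)$.*

**Theorem 4.2.** *Let $p,q\ge0$ and $s\in(0,1)$. For every $L\ge1$ there is a field $T\in\mathcal T_s(L)$, concentrated on the multipole $L$ and with infinitely differentiable spectrum, such that*
$$E_{p,q}(T)\ge c\,L^{-\min\{s,\gamma_p\}},$$
*where $c>0$ depends only on $p,q,s$.*

Together, the two theorems show that for fixed $p,q$ and $s\ne\gamma_p$,
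$$\sup_{T\in\mathcal T_s(L)}E_{p,q}(T)\asymp L^{-\min\{s,\gamma_p\}}.$$
For $p\le1$ the upper bound is trivial. For $s=\gamma_p$ the exponent is still exact, but we leave a gap of $\log^{3/2}L$.

**Remark 4.3.** Order two is thus the smallest autoregressive order for which the worst-case error vanishes at small scales. When $s>\gamma_p$, the extremal spectrum is one fixed smooth function that vanishes on an interval. Further smoothness therefore cannot improve $\gamma_p$.

**Example 4.4.** Let $u_\ell=(2\ell+1)L^{-2}e^{-\ell^2/L^2}g_\ell$, where the $g_\ell\ge0$ are arbitrary functions with $\|g_\ell\|_s\le1$. This describes a possibly nonseparable field at angular scale $1/L$. If $s>1/3$, Theorem 4.1 gives a $\mathrm{SPHAR}(2)$ process whose covariances agree with those of the field up to $O(L^{-1/3})$, at all lags and all pairs of points. Our lower bounds concern the worst case, and we do not claim sharpness for such spread-out angular spectra.

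### 4.2 Spectra bounded away from zero

**Theorem 4.5.** *Let $s,\vartheta\in(0,1)$. There are constants $c,C>0$, depending only on $s$ and $\vartheta$, with the following properties.*

*(i) Let $s\ne1/2$ and $m\ge1$. For every field $T$ satisfying Conditions 2.2 and 2.3 there is a band-limited causal $\mathrm{SPHARMA}(2m,2m-2)$ process $\tilde T$ such that*
$$d(T,\tilde T)\le C\,m^{-s}\sum_{\ell\ge0}(\ell+1)^{-\min\{s,1/2\}}\|u_\ell\|_s.$$
*If $s=1/2$, the same holds with the weights $(\ell+1)^{-1/2}\log^{3/2}(\ell+2)$.*

*(ii) For all $p,q\ge0$ and $L\ge1$ there is a field $T\in\mathcal T_{s,\vartheta}(L)$, concentrated on the multipole $L$ and with a trigonometric polynomial as spectrum, such that*
$$E_{p,q}(T)\ge c\,(p+q+1)^{-s}L^{-\min\{s,1/2\}}.$$

Hence, for $s\ne1/2$ and uniformly in $m$ and $L$,
$$\sup_{T\in\mathcal T_{s,\vartheta}(L)}E_{2m,2m-2}(T)\asymp m^{-s}L^{-\min\{s,1/2\}}.$$
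The case $m=1$ is $\mathrm{SPHAR}(2)$. On this class, any other fixed order can improve on it only by a constant factor.

**Remark 4.6.** The exchange between multipoles is essential. Take the field (5.1) below with $n=p+q+1$. Its spectrum is at uniform distance at least $\kappa n^{-s}$ from $\mathcal R_{p,q}$. Consequently, each of the following errors is at least $\kappa n^{-s}$, however large $L$ is:

- the trace-norm error, maximized over $\lambda$, of any $\mathrm{SPHARMA}(p,q)$ process;
- the error $d$ of any $\mathrm{SPHARMA}(p,q)$ process concentrated on the multipole $L$;
- the error $d$ of any $\mathrm{SPHMA}(q)$ process, since $\tilde f_\lambda(x,x)$ is then a polynomial of degree at most $q$ in $\cos\lambda$.

Our results concern the second-order structure. They do not assert that $T$ and $\tilde T$ are close in mean square.

## 5 Proofs

### 5.1 Lower bounds

The first lemma limits how far power can be moved.

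**Lemma 5.1.** *Let $L,k$ be integers with $1\le k\le(L+1)/2$, and put $\chi_\ell=\big(1-(\ell-L)^2/k^2\big)_+^2$. For every absolutely summable real sequence $(e_\ell)$,*
$$\Big|\sum_\ell\chi_\ell e_\ell\Big|\le C\sqrt{L/k}\ \Big\|\sum_\ell e_\ell P_\ell\Big\|_\infty,$$
*where $C$ is an absolute constant.*

*Proof.* Let $\Psi=\sum_\ell(2\ell+1)\chi_\ell P_\ell$. By orthogonality,
$$\sum_\ell\chi_\ell e_\ell=\frac12\int_{-1}^1\Psi\sum_\ell e_\ell P_\ell,\qquad \int_{-1}^1\Psi^2\le CkL.$$
The three-term recurrence gives
$$(1-\zeta)\Psi(\zeta)=-\sum_\ell\big[\ell(\chi_{\ell+1}-2\chi_\ell+\chi_{\ell-1})+\chi_{\ell+1}-\chi_\ell\big]P_\ell(\zeta).$$
The coefficients are $O(L/k^2)$. They vanish unless $|\ell-L|\le k$, in which case $2\ell+1\ge L$. Hence $\int(1-\zeta)^2\Psi^2\le CL/k^3$. By the Cauchy–Schwarz inequality,
$$\Big(\int|\Psi|\Big)^2\le\int\big(1+k^2(1-\zeta)\big)^2\Psi^2\,d\zeta\int\frac{d\zeta}{(1+k^2(1-\zeta))^2}\le CkL\cdot k^{-2}.\qquad\square$$

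*Proof of Theorem 4.5 (ii).* Let $\kappa=(1-\vartheta)/6$. For an integer $n\ge1$, consider the field with
$$u_L(\lambda)=\frac{1+\vartheta}2+\kappa n^{-s}\cos n\lambda,\qquad u_\ell=0\quad(\ell\ne L).\tag{5.1}$$
Then $\|u_L\|_s\le1$ and $u_L\ge\vartheta$, so the field belongs to $\mathcal T_{s,\vartheta}(L)$.

Let $R$ be a rational function without poles on $[-1,1]$, whose numerator and denominator have degrees less than $n$. Then
$$\sup_\lambda|R(\cos\lambda)-u_L(\lambda)|\ge\kappa n^{-s}.$$
Indeed, otherwise $R-(1+\vartheta)/2$ would alternate in sign at the $n+1$ points $\cos(\pi i/n)$, and its numerator would have $n$ zeros without vanishing identically.

Now fix $k$ as in Lemma 5.1 and take $n=2k(p+q+1)$. For any $\mathrm{SPHARMA}(p,q)$ process, with $R_\ell$ as in (3.1), the sum $R=\sum_\ell\chi_\ell R_\ell$ has at most $2k-1$ terms. Its degrees are therefore less than $n$. Lemma 5.1, applied to $e_\ell=\tilde u_\ell(\lambda)-u_\ell(\lambda)$, gives $\kappa n^{-s}\le C\sqrt{L/k}\,d(T,\tilde T)$. That is,
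$$E_{p,q}(T)\ge c\,(p+q+1)^{-s}k^{1/2-s}L^{-1/2}.$$
Choose $k=1$ if $s\ge1/2$, and $k=\lfloor(L+1)/2\rfloor$ otherwise. $\square$

The second lemma says that an ARMA spectrum with mass in one frequency band must leak into any other. Put $J_0=[-\frac12,-\frac14]$, $J_1=[\frac14,\frac12]$ and $p'=2\lfloor p/2\rfloor$.

**Lemma 5.2.** *Let $R\in\mathcal R_{p,q}$ satisfy $R\le2$ on $[-1,1]$, and let $\eta=\int_{J_0}R$. Then $\int_{J_1}R\le C\eta^{1/p'}$ if $p\ge2$, and $\int_{J_1}R\le C\eta$ if $p\le1$. The constant depends only on $p,q$.*

*Proof.* Write $R=U/D$ with $\max_{[-1,1]}D=1$. Then $\int_{J_0}U\le\eta$. All norms on the polynomials of degree at most $q$ are equivalent, so $U\le C\eta$ on $[-1,1]$.

Factor $D$ into real linear and irreducible quadratic factors, each positive on $[-1,1]$ and with maximum one there. The remaining constant factor is at least one. On $J_1$, a linear factor is at least $1/4$. A quadratic factor with root $z$ is at least $(X-\operatorname{Re}z)^2/9$ at the point $X$ if $|z|\le2$, and at least $1/9$ otherwise.

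If $p\le1$, this gives $D\ge c$ on $J_1$, which proves the claim. If $p\ge2$, there are at most $p'/2$ quadratic factors. Hence there is a set $S$ of at most $p'/2$ real points such that
$$D(X)\ge c\min\{1,\operatorname{dist}(X,S)\}^{p'},\qquad X\in J_1.$$
Since $\eta\le1$, it follows that
$$\int_{J_1}R\le C\eta+\frac{p'}2\int_{\mathbb R}\min\{2,C\eta|y|^{-p'}\}\,dy\le C\eta^{1/p'}.\qquad\square$$

*Proof of Theorem 4.2.* For $s\le\gamma_p$, use Theorem 4.5 (ii) with $\vartheta=1/2$. Now let $s>\gamma_p$. Fix a smooth function $G\ge0$ which vanishes on $J_0$ and equals a constant $\alpha>0$ on $J_1$. Scale it so that $u_L(\lambda)=G(\cos\lambda)$ satisfies $\|u_L\|_\infty+\pi\|u_L'\|_\infty\le1$, and let all other spectra vanish. This field belongs to $\mathcal T_s(L)$.

Let $\tilde T$ have the spectra (3.1) and put $\varepsilon=d(T,\tilde T)$. We may assume that $\varepsilon$ is smaller than any fixed constant, since otherwise there is nothing to prove. Evaluating the kernels at $x=y$ gives
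$$\sum_\ell R_\ell\le2\ \text{ on }[-1,1],\qquad\sum_\ell R_\ell\le\varepsilon\ \text{ on }J_0,\qquad\sum_\ell R_\ell\ge\alpha/2\ \text{ on }J_1.$$
In particular, the numbers $\eta_\ell=\int_{J_0}R_\ell$ satisfy $\sum_\ell\eta_\ell\le\varepsilon$. If $p\le1$, summing Lemma 5.2 over $\ell$ yields $\alpha/8\le C\varepsilon$, as required.

Let $p\ge2$ and put $k=\lfloor C_1\varepsilon^2L\rfloor+1$, where $C_1$ is a large constant. We may assume $C_1\varepsilon^2<1/2$, so that $k\le(L+1)/2$. If $C_1$ is large enough, Lemma 5.1 gives
$$\sum_{|\ell-L|<k}R_\ell\ge\sum_\ell\chi_\ell R_\ell\ge\alpha-C\varepsilon\sqrt{L/k}\ge\alpha/2\qquad\text{on }J_1.$$
Integrate over $J_1$, then apply Lemma 5.2 and Hölder's inequality:
$$\alpha/8\le C\sum_{|\ell-L|<k}\eta_\ell^{1/p'}\le Ck^{1-1/p'}\varepsilon^{1/p'}.$$
Thus $k^{p'-1}\varepsilon\ge c$. Since $k\le2\max\{1,C_1\varepsilon^2L\}$, either $\varepsilon\ge c$ or $\varepsilon^{2p'-1}L^{p'-1}\ge c$. In both cases $\varepsilon\ge cL^{-\gamma_p}$. $\square$

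### 5.2 Positive sums of atoms

In this subsection $p\ge2$ is even, and $W$ is as in Example 3.2. A *bump* is a function $b\in C^1(\mathbb R)$, supported in $[-1,1]$, such that $0\le b\le1$ and $|b'|\le C_0b^{1-1/p}$. The constant $C_0$ is fixed and depends only on $p$.

**Lemma 5.3.** *Let $0<\beta<1$. There are constants $\omega\ge2$ and $C$, depending only on $p$ and $\beta$, such that for every bump $b$ and every $h\in(0,1]$,*
$$w:=b+h^{p-1}W=\sum_{k,r\ge0}g_{k,r}\qquad\text{on }\mathbb R.$$
*Here $g_{k,r}$ is a nonnegative combination of at most $C\omega^k2^r/h$ atoms of order $p$, and*
$$g_{k,r}(\xi)\le\frac{C\omega^{-\beta k}}{4^r+\xi^2}.$$

*Proof.* Let $K=W/\int W$ and $K_\delta=\delta^{-1}K(\cdot/\delta)$. In Steps 1 and 2 the constants depend only on $p$.

*Step 1: the weight $w$.* We claim that
$$|w'|\le Cw/h,\qquad K_\rho*w\le Cw\quad(0<\rho\le h).\tag{5.2}$$
The first bound follows from $b^{1-1/p}\le b/h+h^{p-1}$, from $W\asymp1$ on $[-1,1]$, and from $|W'|\le pW$. It implies $w(\xi)\asymp w(y)$ for $|\xi-y|\le h$.

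For the second bound, note that $b^{1/p}$ is Lipschitz, so $b(y)\le C(b(\xi)+|\xi-y|^p)$. Also $K_\rho(y)\le C\rho^{p-1}|y|^{-p}$. Hence $K_\rho*b(\xi)\le C(b(\xi)+\rho^{p-1})$ for $|\xi|\le2$, and $K_\rho*b(\xi)\le C\rho^{p-1}|\xi|^{-p}$ for $|\xi|>2$. Finally, $K_\rho*W\le CW$ for $\rho\le1$. This is trivial for $|\xi|\le1$, and otherwise follows by splitting the integral at $|y-\xi|=|\xi|/2$.

*Step 2: one approximation step.* For $\omega\ge2$ and $v\in C^1(\mathbb R)$, define
$$N_\delta(v)=\sup_{\mathbb R}\frac{|v|+\delta|v'|}w,\qquad Q_\delta v(\xi)=\frac\delta\omega\sum_{y\in(\delta/\omega)\mathbb Z}v(y)K_\delta(\xi-y).$$
We claim that, if $\rho=\omega\delta\le h$,
$$N_\delta(v-Q_\delta v)\le C\,\frac{\log\omega}\omega\,N_\rho(v).\tag{5.3}$$
Assume $N_\rho(v)\le1$. Since $K$ and $K'$ have bounded variation, comparing Riemann sums with integrals gives
$$|Q_\delta1-1|+\delta|(Q_\delta1)'|\le C/\omega.$$
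Moreover, $\delta|v'|\le w/\omega$ and $\delta|K_\delta'|\le CK_\delta$. Write $v(y)=v(\xi)+(v(y)-v(\xi))$ in the sums for $Q_\delta v$ and for its derivative. It then remains to bound
$$\frac\delta\omega\sum_y|v(y)-v(\xi)|\,K_\delta(\xi-y).$$

For $|y-\xi|\le\rho$, we have $|v(y)-v(\xi)|\le Cw(\xi)|y-\xi|/\rho$ and $|y-\xi|K_\delta(\xi-y)\le C\delta/(\delta+|y-\xi|)$. These terms contribute at most $Cw(\xi)\omega^{-1}\log\omega$.

For $|y-\xi|>\rho$, we have $|v(y)-v(\xi)|\le w(y)+w(\xi)$ and $K_\delta(\xi-y)\le C\omega^{-1}K_\rho(\xi-y)$. Both $w$ and $K_\rho$ vary by bounded factors on each cell of the grid. By (5.2), these terms contribute at most $C\omega^{-1}(K_\rho*w+w)(\xi)\le C\omega^{-1}w(\xi)$. This proves (5.3).

*Step 3: iteration.* Put $\eta=\omega^{-\beta}$, $\delta_k=h\omega^{-k-1}$ and $e_{-1}=0$. For $k\ge0$, define
$$v_k=(1-\eta)\eta^kw+e_{k-1},\qquad e_k=v_k-Q_{\delta_k}v_k.$$
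Suppose that $N_{\delta_{k-1}}(e_{k-1})\le\eta^k/2$, which is true for $k=0$. By (5.2), $N_{\delta_{k-1}}(v_k)\le C\eta^k$. Then (5.3) gives
$$N_{\delta_k}(e_k)\le C\eta^k\omega^{-1}\log\omega.$$
Since $\beta<1$, we can fix $\omega$ so large that the right-hand side is at most $\eta^{k+1}/2$ and that $\eta\le1/2$. The induction then closes, and $0\le v_k\le2\eta^kw$ for all $k$. By telescoping,
$$\sum_{k=0}^{k_0}Q_{\delta_k}v_k=(1-\eta^{k_0+1})w-e_{k_0}\longrightarrow w.$$

Let $g_{k,r}$ be the part of $Q_{\delta_k}v_k$ coming from the nodes with $2^{r-1}\le|y|<2^r$, or with $|y|<1$ if $r=0$. There are at most $C\omega^k2^r/h$ such nodes, and $v_k\le C\eta^k4^{-r}$ at each of them. Since $Q_{\delta_k}1\le C$, we get $g_{k,r}\le C\eta^k4^{-r}$ everywhere. For $|\xi|>2^{r+1}$ we have $K_{\delta_k}(\xi-y)\le C\xi^{-2}$ at these nodes, so $g_{k,r}(\xi)\le C\eta^k\xi^{-2}$. $\square$

We next build a partition of unity from bumps in the variable $X=\cos\lambda$. For $n\ge1$ and $0\le i\le n$, let $\lambda_i=\pi i/n$ and $X_i=\cos\lambda_i$. Add the points $X_{-1}=2X_0-X_1$ and $X_{n+1}=2X_n-X_{n-1}$. Both gaps adjacent to $X_i$ are $\asymp(\sin\lambda_i+1/n)/n$. Let $d_i$ be the larger one, and put
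$$\xi_i(\lambda)=(\cos\lambda-X_i)/d_i.$$
For $\lambda\in[0,\pi]$ we have the elementary inequalities
$$|\cos\lambda-\cos\lambda_i|\ge c|\lambda-\lambda_i|(\sin\lambda_i+|\lambda-\lambda_i|),\qquad\sin\lambda\le\sin\lambda_i+|\lambda-\lambda_i|.$$
They imply
$$1+|\xi_i(\lambda)|\ge c(1+n|\lambda-\lambda_i|),\qquad|\xi_i'(\lambda)|\le Cn(1+|\xi_i(\lambda)|).\tag{5.4}$$

For $y\in[0,1]$, let $H(y)$ be the multiple of $\int_0^yz^{p-1}(1-z)^{p-1}dz$ with $H(1)=1$. Then $H(y)+H(1-y)=1$ and $H'\le CH^{1-1/p}$. Define
$$b_i=H\Big(\frac{X-X_{i+1}}{X_i-X_{i+1}}\Big)\ \text{ on }[X_{i+1},X_i],\qquad b_i=H\Big(\frac{X_{i-1}-X}{X_{i-1}-X_i}\Big)\ \text{ on }[X_i,X_{i-1}],$$
and $b_i=0$ elsewhere. As a function of $(X-X_i)/d_i$, each $b_i$ is a bump, for a suitable $C_0$. As functions of $\lambda\in[0,\pi]$, the $b_i$ sum to one, $b_i$ vanishes outside $[\lambda_{i-1},\lambda_{i+1}]$, and $|b_i'|\le Cn$.

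We use this construction with $n=n_j=\Lambda^j$, and denote the resulting functions by $b_{ji}$ and $\xi_{ji}$.

**Lemma 5.4.** *Let $0<s<1$. There is an integer $\Lambda\ge2$, depending only on $p$ and $s$, such that every $u\ge0$ with $\|u\|_s<\infty$ can be written as*
$$u=\sum_{j\ge0}\sum_{i=0}^{n_j}c_{ji}(u)\,b_{ji},\qquad0\le c_{ji}(u)\le Cn_j^{-s}\|u\|_s.$$

*Proof.* Assume $\|u\|_s=1$ and put $\rho_0=u$. Given $\rho_j$, let $c_{ji}$ be its minimum on $[\lambda_{i-1},\lambda_{i+1}]\cap[0,\pi]$, for the grid with $n=n_j$. Set $v_j=\sum_ic_{ji}b_{ji}$ and $\rho_{j+1}=\rho_j-v_j$.

Let $o_j$ be the largest increment of $\rho_j$ over distances at most $3\pi/n_j$. Then $0\le\rho_{j+1}\le o_j$ and $|c_{ji}-c_{j,i+1}|\le o_j$. On $[\lambda_i,\lambda_{i+1}]$ we have $v_j=c_{j,i+1}+(c_{ji}-c_{j,i+1})b_{ji}$, so $|v_j'|\le Cn_jo_j$. Since $\rho_j=u-\sum_{k<j}v_k$,
$$o_j\le3\pi n_j^{-s}+C_1\sum_{k<j}o_k\,n_k/n_j,$$
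where $C_1$ depends only on $p$. Choose $\Lambda$ with $C_1\sum_{k\ge1}\Lambda^{-k(1-s)}\le1/2$. Induction gives $o_j\le6\pi n_j^{-s}$. Hence $0\le c_{ji}\le\|\rho_j\|_\infty\le Cn_j^{-s}$, and $\rho_j\to0$ uniformly. $\square$

We record two consequences. Fix $j$ and $h\in(0,1]$, and put
$$w_{ji}=b_{ji}+h^{p-1}W(\xi_{ji}).$$
Let $0\le c_i\le A$ for $0\le i\le n_j$.

**(a)** We have $\sum_ic_iw_{ji}=\sum_{k,r\ge0}z_{jkr}$, where $z_{jkr}\le CA\omega^{-\beta k}2^{-r}$. Each $z_{jkr}$ is a nonnegative combination of atoms in $\cos\lambda$, taken from a list of at most $Cn_j\omega^k2^r/h$ atoms. The list does not depend on the $c_i$.

This follows from Lemma 5.3, because an affine change of variable maps atoms to atoms, and because $\sum_i(4^r+\xi_{ji}^2)^{-1}\le C2^{-r}$ by (5.4).

**(b)** The function $e=\sum_ic_i(w_{ji}-b_{ji})$ satisfies $\|e\|_\infty+n_j^{-1}\|e'\|_\infty\le CAh^{p-1}$.

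This follows from (5.4) and the inequality $(1+|\xi|)|W'(\xi)|\le CW(\xi)$.

### 5.3 Moving power between multipoles

**Lemma 5.5.** *If $\ell<\ell'$ have the same parity, then $\|P_\ell-P_{\ell'}\|_\infty\le8\sqrt{(\ell'-\ell)/\ell'}$.*

*Proof.* By [14, Section 4.9],
$$P_\ell(\cos\varphi)=\sum_{k=0}^\ell A_kA_{\ell-k}e^{i(\ell-2k)\varphi},\qquad A_k=4^{-k}\binom{2k}k.$$
The coefficients are positive and sum to one. The sequence $A_k$ is decreasing, and $A_k\le(k+1)^{-1/2}$.

Write $\ell'=\ell+2j$. At each frequency that occurs in $P_\ell$, the coefficient of $P_{\ell'}$ is the smaller of the two. The $\ell^1$ distance between the coefficient sequences is therefore twice the mass of $P_{\ell'}$ at the remaining frequencies. This equals
$$4\sum_{k<j}A_kA_{\ell'-k}\le4\cdot2\sqrt j\cdot\sqrt{2/\ell'}.\qquad\square$$

Let $L$ be a power of two, and let $B=\{L,\dots,2L-1\}$. A family of functions $(z_\ell)_{\ell\in B}$ is a *layer of size $N$ and amplitude $a$* if two conditions hold. First, all the $z_\ell$ are nonnegative combinations from one list of at most $N$ atoms in $\cos\lambda$. Second, $\sum_{\ell\in B}z_\ell\le a$ on $[0,\pi]$.

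**Proposition 5.6.** *Let $m\ge1$, and let $(z_{\ell,\nu})_{\ell\in B}$ be countably many layers, of sizes $N_\nu\ge m$ and amplitudes $a_\nu>0$. There are functions $\tilde z_\ell$, $\ell\in B$, each a nonnegative combination of at most $m$ atoms, such that for all $\lambda$,*
$$\Big\|\sum_{\ell\in B}\Big(\tilde z_\ell(\lambda)-\sum_\nu z_{\ell,\nu}(\lambda)\Big)P_\ell\Big\|_\infty\le\frac C{\sqrt{mL}}\Big(\sum_\nu(a_\nu^2N_\nu)^{1/3}\Big)^{3/2}.$$
*The constant $C$ is absolute, and the series on the right is assumed finite.*

*Proof.* Divide the list of layer $\nu$ into $G_\nu$ possibly empty groups of at most $m$ atoms, where $G_\nu\le2N_\nu/m$ is a power of two. Write $z_{\ell,\nu}=\sum_{i=1}^{G_\nu}z_{\ell,\nu,i}$ accordingly. Put $S_\nu=(a_\nu^2G_\nu)^{1/3}$ and $S=\sum_\nu S_\nu$. Choose powers of two $M_\nu\in[S/S_\nu,2S/S_\nu]$, so that $\sum_\nu1/M_\nu\le1$.

Discard the layers with $2M_\nu G_\nu>L$. Discarding layer $\nu$ costs at most $a_\nu\le a_\nu\sqrt{2M_\nu G_\nu/L}$. Only finitely many layers remain.

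Assign to the remaining layers pairwise disjoint residue classes $I_\nu$ modulo $M_\nu$. This can be done in increasing order of $M_\nu$. Indeed, at each step the classes already used form a union of classes modulo the current $M_\nu$, and their density is less than one.

For a remaining layer $\nu$, split $B$ into intervals of length $2M_\nu G_\nu$. Split each interval into its even and its odd members, and call these sets blocks. Each block contains exactly $G_\nu$ multipoles $\ell'$ with $\lfloor\ell'/2\rfloor\in I_\nu$. To the $i$-th of them assign the function
$$\tilde z_{\ell'}=\sum_{\ell\text{ in the block}}z_{\ell,\nu,i},$$
which is a nonnegative combination of at most $m$ atoms. Since the classes $I_\nu$ are disjoint, no multipole receives two assignments. Put $\tilde z_{\ell'}=0$ for those that receive none.

Each term $z_{\ell,\nu,i}$ has moved to a multipole in $B$ of the same parity, at distance less than $2M_\nu G_\nu$. By Lemma 5.5, layer $\nu$ contributes an error of at most $8a_\nu\sqrt{2M_\nu G_\nu/L}$. Finally,
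$$\sum_\nu a_\nu\sqrt{M_\nu G_\nu}\le\sqrt{2S}\sum_\nu S_\nu=\sqrt2\,S^{3/2}.\qquad\square$$

### 5.4 Upper bounds

In both proofs we approximate each band $B=\{L,\dots,2L-1\}$ separately, using only multipoles in $B$, and then add the errors. We write $\sigma=\sum_{\ell\in B}\|u_\ell\|_s$ and may assume $\sigma>0$. By Condition 2.2, all sufficiently high bands can be discarded at an arbitrarily small total cost. The approximant is then band-limited, and it is a process of the required type by Section 3.

*Proof of Theorem 4.1.* We may assume that $p$ is even. The multipole $\ell=0$ is discarded, at a cost of at most $\|u_0\|_s$.

Take $\beta=3/4$ in Lemma 5.3. Let $\tau>0$ and $n_*\ge1$ be parameters to be chosen. Expand each $u_\ell$, $\ell\in B$, by Lemma 5.4 and discard the levels with $n_j>n_*$. At each remaining level, replace $b_{ji}$ by $w_{ji}$ with $h=h_j=(n_j/n_*)^\tau$. By Lemma 5.4 and (b), these changes cost at most
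$$C\sigma\Big(n_*^{-s}+\sum_{n_j\le n_*}n_j^{-s}h_j^{p-1}\Big).$$

By (a), the modified spectra are sums of layers indexed by $\nu=(j,k,r)$, with
$$N_\nu=Cn_j\omega^k2^r/h_j,\qquad a_\nu=C\sigma n_j^{-s}\omega^{-3k/4}2^{-r}.$$
Thus $a_\nu^2N_\nu=C\sigma^2n_j^{1-2s}h_j^{-1}\omega^{-k/2}2^{-r}$, whose cube root is summable over $k$ and $r$. Apply Proposition 5.6 with $m=1$. Each multipole receives a nonnegative multiple of one atom, which belongs to $\mathcal R_{p,0}$. The total error in the band is at most $C\sigma$ times
$$n_*^{-s}+n_*^{-\tau(p-1)}\sum_{n_j\le n_*}n_j^{\tau(p-1)-s}+L^{-1/2}n_*^{\tau/2}\Big(\sum_{n_j\le n_*}n_j^{(1-2s-\tau)/3}\Big)^{3/2}.\tag{5.5}$$
The difference $s/(p-1)-(1-2s)$ has the same sign as $s-\gamma_p$. This leads to three cases.

- If $s>\gamma_p$, choose $\tau>0$ with $1-2s<\tau<s/(p-1)$, and put $n_*^\tau=L^{1/(2p-1)}$. Both sums in (5.5) are bounded, and all three terms are $O(L^{-\gamma_p})$.
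- If $s<\gamma_p$, choose $s/(p-1)<\tau<1-2s$ and $n_*=L$. Each sum is bounded by a constant times its last term, and all three terms are $O(L^{-s})$.
- If $s=\gamma_p$, choose $\tau=1-2s$ and $n_*=L$. Both sums are $O(\log2L)$, and (5.5) is $O(L^{-s}\log^{3/2}2L)$.

Since $\ell+1\asymp L$ on $B$, summing over the bands completes the proof. $\square$

*Proof of Theorem 4.5 (i).* We use atoms of order two, a fixed $\beta\in(s,1)$, and the same $h$ at all levels $j$.

*Step 1: an exact expansion.* For $v\ge0$ with $\|v\|_s<\infty$, write
$$\sum_{j,i}c_{ji}(v)w_{ji}=v+e(v).$$
By (b), the level $j$ contributes to $e(v)$ a function bounded by $Ch\|v\|_sn_j^{-s}$, with derivative bounded by $Ch\|v\|_sn_j^{1-s}$. Since $\sum_j\min\{n_j^{-s},n_j^{1-s}\delta\}\le C\delta^s$ for $\delta>0$, we get $\|e(v)\|_s\le C_2h\|v\|_s$. Fix $h=\min\{1,\vartheta/(4C_2)\}$.

Let $\|u\|_s=1$ and $u\ge\vartheta$. Define
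$$v_0=u-\vartheta/2,\qquad v_k=\vartheta2^{-k-1}-e(v_{k-1})\quad(k\ge1).$$
By induction, $v_k\ge0$, $\|v_k\|_s\le2^{-k}$ and $\|e(v_k)\|_s\le\vartheta2^{-k-2}$. Telescoping gives $\sum_k(v_k+e(v_k))=u$. After rescaling, every spectrum satisfying Condition 2.3 therefore has an exact expansion
$$u_\ell=\sum_{j,i}\bar c_{\ell,ji}\,w_{ji},\qquad0\le\bar c_{\ell,ji}\le Cn_j^{-s}\|u_\ell\|_s.$$

*Step 2: regrouping.* Apply (a) and write $y_{kr}=\omega^k2^r$. The part of $u_\ell$ with index $(j,k,r)$ uses a list of at most $Cn_jy_{kr}$ atoms, and is bounded by $C\|u_\ell\|_sn_j^{-s}y_{kr}^{-\beta}$.

Fix $\rho\in(1,\beta/s)$. For each integer $\nu\ge0$, merge the triples with $2^\nu\le n_jy_{kr}^\rho<2^{\nu+1}$. For given $\nu,k,r$ there is at most one such $j$. Both $\sum_{k,r}y_{kr}^{1-\rho}$ and $\sum_{k,r}y_{kr}^{\rho s-\beta}$ converge. Hence
$$u_\ell=\sum_{\nu\ge0}z_{\ell,\nu},\qquad0\le z_{\ell,\nu}\le C2^{-\nu s}\|u_\ell\|_s.$$
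Here $z_{\ell,\nu}$ is a nonnegative combination from a list of at most $C_*2^\nu$ atoms, with $C_*\ge1$, and the list does not depend on $\ell$.

*Step 3: allocation.* Let $\nu_0$ be the least nonnegative integer with $C_*2^{\nu_0}\ge m/4$, so that $2^{\nu_0}\asymp m$. Leave the terms with $\nu<\nu_0$ at their own multipoles. They use at most $\lfloor m/2\rfloor$ atoms per multipole and cause no error. For $\ell=0$, discard all other terms, at a cost of at most $Cm^{-s}\|u_0\|_s$.

In the band $B$, discard the terms with $2^\nu>2^{\nu_0}L$, at a cost of at most $C\sigma(mL)^{-s}$. The remaining terms form layers of sizes $4C_*2^\nu\ge m$ and amplitudes $C\sigma2^{-\nu s}$. Apply Proposition 5.6 to them, with $\lceil m/2\rceil$ in place of $m$. The resulting error is at most
$$\frac{C\sigma}{\sqrt{mL}}\Big(\sum_{2^{\nu_0}\le2^\nu\le2^{\nu_0}L}2^{\nu(1-2s)/3}\Big)^{3/2}\le C\sigma m^{-s}\times\begin{cases}L^{-s},&s<1/2,\\ L^{-1/2}\log^{3/2}2L,&s=1/2,\\ L^{-1/2},&s>1/2.\end{cases}$$
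Each multipole now carries at most $m$ atoms of order two, so its spectrum belongs to $\mathcal R_{2m,2m-2}$. Summing over the bands completes the proof. $\square$
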